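\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A phase transition in sparse GLARMA models]{A phase transition for variable selection in sparse high-dimensional GLARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how small a regression coefficient can be and still be selected in a sparse high-dimensional Poisson GLARMA model. We allow any finite order, non-negative moving average coefficients and bounded random covariates, and we impose no invertibility or contraction condition. The answer depends on one number $\kappa>0$, the Kesten exponent of the recursion satisfied by the derivatives of the linear predictor. With $n$ observations and $s$ active covariates among $p$, the locally minimax estimation error is of order $(s\log p/n)^{1/2}$ if $\kappa>2$, but of order $(s\log p/n)^{1/\kappa}$ if $\kappa<2$, with a logarithmic correction at $\kappa=2$. Dividing by $\sqrt s$ gives the critical coefficient size for recovering all but a small fraction of the support. These rates are attained, without knowledge of $\kappa$, by a logarithmic number of Lasso fits. Serial dependence can therefore lower the selection limit by a power of $n$, and this power can be arbitrarily large.
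\end{abstract}

\maketitle

\section{Introduction}

Counts recorded over time, such as hospital admissions, numbers of trades or sequencing reads, often come with many candidate covariates, few of which matter. The Generalized Linear Autoregressive Moving Average (GLARMA) models studied by \citet{dds03,dds05} are a standard way to regress such counts on covariates while allowing for serial dependence. We work with the version used for variable selection by \citet{los19}. Given the past $\F_{t-1}=\sigma(x_k,Y_k,\ k<t)$ and the covariates $x_t\in\R^p$, the count $Y_t$ has the Poisson distribution $\mathcal P(\mu_t)$, where
\begin{equation}\label{eq:model}
\mu_t=e^{W_t},\qquad W_t=\beta_0+\beta'x_t+\sum_{j=1}^q\gamma_jE_{t-j},\qquad E_t=Y_te^{-W_t}-1,
\end{equation}
and $E_t=0$ for $t\le0$. One observes $(x_t,Y_t)_{1\le t\le n}$ and looks for the support $\mathcal S$ of $\beta\in\R^p$, which has at most $s$ elements.

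\citet{los19} proposed to estimate $\gamma$ and then to apply the Lasso to a quadratic approximation of the log-likelihood, in the manner of \citet{fht10}. In their simulations this finds $\mathcal S$ much better than a Lasso which ignores the dependence. This raises the question of how much the dependence can help, and of what the best possible procedure achieves.

The available theory does not answer it. The results of \citet{dds05}, \citet{los19} and \citet{glos20} on the maximum likelihood estimator concern $q=1$ without covariates. The sign consistency theorem of \citet{glos23} is for independent counts and fixed $p$. The general likelihood theory of observation-driven models is set in fixed dimension and relies on invertibility, see \citet{ddm13}, \citet{bgkw18} and \citet{sdr21}. For other high-dimensional count autoregressions, \citet{hrw16} and \citet{mrw18} obtain, up to logarithms, the rate $(s\log p/n)^{1/2}$ known from linear regression \citep{rwy11}.

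We show that the optimal rate in Model \eqref{eq:model} undergoes a phase transition. Let $A_t$ be the $q\times q$ matrix with first row $-(1+E_t)\gamma'$, ones on the subdiagonal and zeros elsewhere. Let $\kappa>0$ be defined by
\begin{equation}\label{eq:kappa}
r(\kappa)=1,\qquad\text{where}\quad r(a)=\lim_{k\to\infty}\big(\E\|A_k\cdots A_1\|^a\big)^{1/k}.
\end{equation}
Under the assumptions of Section \ref{sec:ass}, the optimal $\ell_2$ error for $\beta$ has the exact order
\begin{equation}\label{eq:rates}
\eps_n\asymp
\begin{cases}
(s\log p/n)^{1/2}&\text{if }\kappa>2,\\[2pt]
(s\log p/n)^{1/2}\big(\log\frac{n}{s\log p}\big)^{-1/2}&\text{if }\kappa=2,\\[2pt]
(s\log p/n)^{1/\kappa}&\text{if }\kappa<2,
\end{cases}
\end{equation}
and the critical coefficient size for selection is $\eps_n/\sqrt s$. For $\kappa<2$ this size is $s^{1/\kappa-1/2}(\log p/n)^{1/\kappa}$. It lies below the usual limit $(\log p/n)^{1/2}$ and, unlike it, depends on $s$. The regime $\kappa<2$ contains every model whose moving average polynomial is not invertible. For $q=1$ it also contains every $\gamma_1>0$ once the intercept is low enough.

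Rates faster than $n^{-1/2}$ are known for singular densities \citep{ih81}, for innovations of infinite variance \citep{dkl92}, for heavy-tailed observation weights \citep{sar26} and at a moving average unit root \citep{dd96}. Here the likelihood is analytic, the covariates are bounded, the counts have moments of all orders and no unit root is needed. The gain comes from rare long stretches without $q$ consecutive zeros, along which the recursion \eqref{eq:model} amplifies a small error in $\beta$ until it becomes visible.

Equation \eqref{eq:kappa} is the one introduced by \citet{kes73} for linear random recursions, see also \citet{gol91}. Their theorems do not apply directly, because our matrices are Markov dependent and sometimes singular. Moreover, the informative stretches are those on which the linearization of \eqref{eq:model} is about to fail. Our main tool is a computable nonlinear majorant which detects this failure. It serves both to trim the data in the estimator and to build the reference law in the lower bound.

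Section \ref{sec:inf} describes the procedure and states the results. Section \ref{sec:ex} locates the transition in specific cases. The proofs are in Section \ref{sec:proofs}.

\section{Statistical inference}\label{sec:inf}

\subsection{Assumptions and critical exponent}\label{sec:ass}

Fix $q\ge1$ and $K\ge1$. The letters $c$ and $C$ denote positive constants which depend only on $K$, $q$ and any displayed subscript, and which may change from line to line. The Euclidean and operator norms are written $\|\cdot\|$. We assume the following throughout.
\begin{itemize}
\item[(A1)] The $x_t$ are identically distributed and centered, take values in $[-1,1]^p$, and $x_t$ is independent of $\F_{t-1}$. For every unit vector $v$, $\E(v'x_t)^2\ge1/K$ and $\E e^{|v'x_t|/K}\le2$. Given the other coordinates, $x_{t,1}$ has a density on $[-1,1]$ with values in $[1/K,K]$.
\item[(A2)] $|\beta_0|+\|\beta\|_1+\|\gamma\|_1\le K$, $|\beta_1|\ge1/K$, all $\gamma_j\ge0$, and $\gamma_q\ge1/K$.
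\end{itemize}
Independent uniform coordinates satisfy (A1), and correlated or discrete coordinates are allowed. The conditions on the index $1$ say that some continuous covariate is active. The procedure does not need to know which one.

\begin{prop}\label{prop:kappa}
The limit $r(a)$ in \eqref{eq:kappa} exists for all $a>0$. There is $\kappa\in[c,C]$ such that $r<1$ on $(0,\kappa)$, $r(\kappa)=1$ and $r>1$ on $(\kappa,\infty)$.
\end{prop}

Let $X$ satisfy $\PP(X>x)=x^{-\kappa}$ for $x\ge1$. For $0<\rho\le1$ put
\[
I(\rho)=\E(1\wedge\rho X)^2=\rho^2+2\rho^2\int_1^{1/\rho}x^{1-\kappa}dx,
\]
and define $\eps_n$ by
\begin{equation}\label{eq:eps}
n\,I(\eps_n)=s\log p .
\end{equation}
For fixed $\kappa$, this gives \eqref{eq:rates}.

\subsection{Estimation procedure}\label{sec:est}

We use the parameters
\[
\alpha=\beta_0-\sum_{j=1}^q\gamma_j,\qquad\theta=e^{-\alpha}\gamma,\qquad\phi=(\beta',\theta')',\qquad\delta=(\alpha,\phi).
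\]
With $U_t=e^\alpha(1+E_t)$, $u_t=(U_t,\dots,U_{t-q+1})'$ and $\xi_t=(x_t',u_{t-1}')'$, Model \eqref{eq:model} reads
\begin{equation}\label{eq:filter}
W_t=\alpha+w_t,\qquad w_t=\phi'\xi_t,\qquad U_t=Y_te^{-w_t}.
\end{equation}

After $q$ consecutive zero counts, $u_t=0$ for every value of the parameter. For $q=1$ this renewal property was used by \citet{dds03} to prove ergodicity. We call \emph{cycles} the stretches of data between successive times at which $u_t=0$. They are observable and i.i.d. Within a cycle we number the times $1,\dots,T$ and run \eqref{eq:filter} from $u_0=0$, so that $w_t$ does not depend on $\alpha$.

Define $g_{t,m}$ by requiring that the solution of
\begin{equation}\label{eq:lin}
y_t=f_t-\sum_{j=1}^q\theta_jU_{t-j}y_{t-j}
\end{equation}
be $y_t=\sum_{m=1}^tg_{t,m}f_m$. Then $g_{t,t}=1$, and the gradient of $w_t$ in $\phi$ is $D_t=\sum_{m\le t}g_{t,m}\xi_m$. Put
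\[
G_{t,m}=1+\max_{m\le k<t}U_k|g_{k,m}|,\qquad G_{t,t}=1,\qquad\omega_m=1+\sum_{j=1}^qU_{m-j},
\]
and define the \emph{majorant} recursively by
\begin{equation}\label{eq:b}
b_t(\rho)=\rho\sum_{m\le t}G_{t,m}\,m\,\omega_m+\sum_{m<t}G_{t,m}\,b_m(\rho)^2 .
\end{equation}
The \emph{gain} $\Gamma_t$ is the solution of $b_t(1/\Gamma_t)=1$. We shall see that $w_t$ is nearly linear in $\phi$ for perturbations much smaller than $1/\Gamma_t$.

These quantities can be computed at any current estimate $(\wt\alpha,\wt\phi)$, in which case they carry a tilde. Let $\Lambda$ be a large constant and $M=\Lambda^6s\log p$. A \emph{step at scale $\rho$} updates $(\wt\alpha,\wt\phi)$ as follows. In each cycle, we \emph{keep} the times $t\le T$ at which $\wt b_t(\rho)\le1$, and we set
\[
\Psi=\sum_{t\text{ kept}}\wt b_t(\rho)^2.
\]
We read unused cycles until the sum of their $\Psi$'s reaches $M$. With $F(w)=\exp(-e^w)$, the new estimate is a minimizer in $(a,f)\in\R\times\R^{p+q}$ of
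\begin{equation}\label{eq:lasso}
\sum\Big(\one_{\{Y_t=0\}}-F(\wt W_t)-F'(\wt W_t)\big(a-\wt\alpha+\wt D_t'(f-\wt\phi)\big)\Big)^2+\frac{4\Lambda\sqrt{M\log p}}{\rho}\,\|f\|_1,
\end{equation}
where the sum runs over the kept times of these cycles.

\subsection{Variable selection}\label{sec:sel}

The complete method is the following. The data before the first cycle are discarded, and $N_0=\lceil\Lambda^9\log p\rceil$.
\begin{itemize}
\item \textsf{Initialization of $(\alpha,\beta)$.} Take the first observation of each of the first $N_0$ cycles. Let $(\alpha^{(0)},\beta^{(0)})$ maximize their Poisson regression likelihood under the constraint $|\alpha|+\|\beta\|_1\le K$.
\item \textsf{Initialization of $\theta$.} For $j\le q$, let $\theta_j^{(0)}$ minimize $|f_j|$ on $[0,Ke^K]$, where $f_j(\vartheta)$ is the average over the next $N_0$ cycles of
\[
\one_{\{Y_1=1,\,Y_2=\dots=Y_j=0\}}\Big(\one_{\{Y_{j+1}=0\}}-F\big(\alpha^{(0)}+\beta^{(0)\prime}x_{j+1}+\vartheta e^{-\beta^{(0)\prime}x_1}\big)\Big).
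\]
\item \textsf{Refinement.} For $k=0,1,\dots$, perform a step at scale $\rho_k=2^{-k}/\Lambda$, until the data run out. Let $(\wh\alpha,\wh\beta,\wh\theta)$ be the last estimate obtained, or $0$ if there is none.
\item \textsf{Selection.} To detect coefficients of size at least $\beta_{\min}$, return $\wh{\mathcal S}=\{j:|\wh\beta_j|>\beta_{\min}/2\}$.
\end{itemize}
The method does not use $\kappa$ and involves no non-convex optimization.

\subsection{Optimality results}\label{sec:res}

\begin{theo}\label{th:upper}
There is $\Lambda$, depending only on $K$ and $q$, with the following property. Suppose that $|\mathcal S|\le s$, $p\ge n$ and $s\log p\le cn$. Then, with probability at least $1-C/\log p$, the method solves at most $C\log n$ Lasso problems and
\[
\|\wh\beta-\beta\|+\|\wh\theta-\theta\|\le C\eps_n,\qquad|\wh\alpha-\alpha|\le C\sqrt{s\log p/n}.
\]
On the same event, if $|\beta_j|\ge\beta_{\min}$ for all $j\in\mathcal S$, then $|\wh{\mathcal S}\triangle\mathcal S|\le C\eps_n^2/\beta_{\min}^2$.
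\end{theo}

The next theorem shows that no method does better, even locally and even if $\beta_0$ and $\gamma$ are known.

\begin{theo}\label{th:lower}
There is $c_*>0$, depending only on $K$ and $q$, with the following property. Let $p\ge C$, $2\le s\le\sqrt p$ and $s\log p\le cn$. Let $\delta^\circ$ satisfy {\rm(A2)} and have at most $s/2$ active covariates, and suppose that its rate $\eps_n^\circ$ is at most $s^{-1/2}$. Put $k=\lfloor s/2\rfloor$. Let $\mathcal D$ be the set of parameters obtained from $\delta^\circ$ by giving the value $c_*\eps_n^\circ/\sqrt k$ to $k$ of the zero coordinates of $\beta^\circ$. Then:
\begin{itemize}
\item[(i)] every $\delta\in\mathcal D$ satisfies {\rm(A2)} with $2K$ in place of $K$, and its rate obeys $c\eps_n^\circ\le\eps_n\le C\eps_n^\circ$;
\item[(ii)] for all estimators $\wh\beta$ and $\wh{\mathcal S}$,
\[
\max_{\delta\in\mathcal D}\PP_\delta\big(\|\wh\beta-\beta\|\ge c_*\eps_n^\circ/2\big)\ge\frac12,\qquad
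\max_{\delta\in\mathcal D}\PP_\delta\big(|\wh{\mathcal S}\triangle\mathcal S|\ge k/2\big)\ge\frac12 .
\]
\end{itemize}
\end{theo}

Thus the number of selection errors is a small fraction of $s$ when $\beta_{\min}$ is a large multiple of $\eps_n/\sqrt s$. When it is a small multiple, every method makes a number of errors of order $s$. Recovery is exact when $\beta_{\min}>C\eps_n$, which is the optimal order for bounded $s$. For unbounded $s$ we do not determine the threshold for exact recovery.

Both theorems rest on the following three propositions. The first gives the tail of the amplification.

\begin{prop}\label{prop:tail}
For every $L\ge1$ and every unit vector $v\in\R^{p+q}$,
\begin{align}
\PP(\Gamma_T\ge L)&\le CL^{-\kappa},\label{eq:tailup}\\
\PP\big(\exists\,t\le T:\ |v'D_t|\ge L,\ W_t\le C\big)&\ge cL^{-\kappa}.\label{eq:taillow}
\end{align}
\end{prop}

By \eqref{eq:taillow}, the Fisher information $\E\sum_{t\le T}\mu_tD_tD_t'$ of a cycle about $\phi$ is infinite in every direction if $\kappa\le2$. By Lemma \ref{lem:mom} below it is finite if $\kappa>2$. The information about $\alpha$ is always finite, which is why $\alpha$ has its own rate.

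\begin{prop}\label{prop:step}
Let $\Lambda\ge C$ and $\rho\le1/\Lambda$, and suppose that
\begin{equation}\label{eq:inv}
\|\wt\phi-\phi\|\le\rho/\Lambda,\qquad|\wt\alpha-\alpha|\le\sqrt{I(\rho)}/\Lambda .
\end{equation}
With probability at least $1-C/(\log p)^2$, the step at scale $\rho$ reads between $cM/I(\rho)$ and $CM/I(\rho)$ observations, and its output satisfies \eqref{eq:inv} with $\rho/2$ in place of $\rho$.
\end{prop}

\begin{prop}\label{prop:KL}
Let $\wt\delta$ satisfy {\rm(A2)} and let $0<\eps\le1$. There is a law $Q$, depending only on $\wt\delta$ and $\eps$, with the following property. If $\delta$ satisfies {\rm(A2)}, $\alpha=\wt\alpha$ and $\|\phi-\wt\phi\|\le\eps$, then the law $P_\delta$ of a cycle obeys
\[
\mathrm{KL}(P_\delta\,\|\,Q)\le CI(\eps),
\]
where $I$ is computed with the exponent of $\delta$.
\end{prop}

\section{The exponent in specific cases}\label{sec:ex}

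In this section the constant $K$ may vary with the parameter.

\begin{prop}\label{prop:ex}
\begin{itemize}
\item[(i)] If $1+\gamma_1z+\dots+\gamma_qz^q$ has a zero with $|z|\le1$, then $\kappa\le1$.
\item[(ii)] For fixed $(\beta_0,\beta)$, we have $\kappa>2$ when $\|\gamma\|$ is small enough.
\item[(iii)] If $q=1$, then $\kappa-1$ has the sign of $1-\gamma_1$. Moreover $\kappa>2$ if $\gamma_1^2(1+e^{\gamma_1-\beta_0+\|\beta\|_1})<1$.
\item[(iv)] Let $q=1$ and fix $\beta$ and $\gamma_1>0$. Then $\limsup\kappa\le1$ as $\beta_0\to-\infty$. If $\gamma_1>1$, then $\kappa\to0$ as $\beta_0\to+\infty$.
\end{itemize}
\end{prop}

For instance, if $q=1$ and $\gamma_1=1$, the optimal error for $\beta$ is of order $s\log p/n$, the square of the usual one. By (iv), the exponent $1/\kappa$ in \eqref{eq:rates} can be arbitrarily large.

These results concern rates. The constants involve the waiting time for $q$ zeros and are very large when the counts are large, so we make no claim about moderate sample sizes. Negative coefficients $\gamma_j$, deterministic designs and $q=\infty$ are not covered.

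\section{Proofs}\label{sec:proofs}

\subsection{Preliminary facts}

We have $A_t=A(U_t)$ with $A(z)=\mathsf S-ze_1\theta'$, where $\mathsf Se_i=e_{i+1}$ for $i<q$ and $\mathsf Se_q=0$. If $y$ solves \eqref{eq:lin}, the vector $V_t=(U_ty_t,\dots,U_{t-q+1}y_{t-q+1})'$ satisfies
\begin{equation}\label{eq:V}
V_t=A_tV_{t-1}+U_tf_te_1 .
\end{equation}
Put $B=Ke^K+q$. Every $\wt\theta$ within distance $1$ of $\theta$ has $\|\wt\theta\|_1\le B$.

By (A2), $\mu_t\ge e^{-K}$. Since $U_t=e^\alpha Y_t/\mu_t$, the following facts hold whatever the past and the covariates.
\begin{itemize}
\item[(P1)] $\E[e^{aU_t}\mid\F_{t-1},x_t]\le C_a$ for all $a>0$.
\item[(P2)] By the Paley--Zygmund and Markov inequalities, $U_t$ belongs to a fixed interval $[c_0,C_0]\subset(0,\infty)$ with conditional probability at least $c$. For $z$ in this interval $\|A(z)^{-1}\|\le C$, because $|\det A(z)|=\theta_qz$.
\item[(P3)] From any state, $q$ steps as in (P2) followed by $q$ zero counts have probability at least $c$. Hence the waiting time for $q$ consecutive zeros exceeds $i$ with probability at most $Ce^{-ci}$. Note that $A(0)^q=0$.
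\end{itemize}
We call \emph{admissible} the law $\PP$ and the conditional laws $\PP(\cdot\mid x_k=x)$, for $k\ge1$ and $x\in[-1,1]^p$. Facts (P1)--(P3) hold under all of them.

The sum $\sum_{j\ge2}\beta_jx_{t,j}$ falls in some interval $\mathcal I$ of length $1/K$ with probability at least $c$. The conditions on $x_{t,1}$ and $\beta_1$ then give:
\begin{itemize}
\item[(P4)] Under $\PP$, $\beta'x_t$ has a density $\varphi\le C$, supported in $[-K,K]$, with $\varphi\ge c$ on $\mathcal I$.
\end{itemize}

Finally, for $\lambda,\rho\in(0,1]$,
\begin{equation}\label{eq:scale}
\lambda^2I(\rho)\le I(\lambda\rho)\le2\lambda^{\kappa\wedge1}I(\rho).
\end{equation}
The first inequality follows from the definition. For the second, $\rho^\kappa\le I(\rho)\le2\rho^\kappa$ if $\kappa\le1$. If $\kappa\ge1$, then $I(\rho)/\rho^2$ lies between one and two times $\int_0^{1/\rho}(1\wedge x^{1-\kappa})dx$, which is concave in $1/\rho$.

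\subsection{Proof of Proposition \ref{prop:kappa}}

Write $\Pi_k=A_k\cdots A_1$, and let $\E_u$ refer to the Markov chain $(u_t)$ started at $u\in[0,\infty)^q$. For $a>0$ put
\[
\overline m_k=\sup_u\E_u\|\Pi_k\|^a,\qquad\underline m_k=\inf_{u,\,\|v\|=1}\E_u\|\Pi_kv\|^a .
\]
The first sequence is finite and submultiplicative, and the second is supermultiplicative. Define for the moment $r(a)=\lim\overline m_k^{1/k}$, so that $\underline m_k\le r(a)^k\le\overline m_k$.

\emph{Step 1: bounds on the transitions.} Given $\F_{t-1}$, the law of $U_t$ has on $(0,\infty)$ the density
\[
z\mapsto z^{-1}\sum_{y\ge1}\varphi\big(\log(y/z)-\theta'u_{t-1}\big)\,\PP\big(\mathcal P(e^\alpha y/z)=y\big).
\]
Let $R\ge C_0$ and $R'=e^{K+BR}$. Let $\varpi$ be the sum of the unit mass at $0$ and Lebesgue measure on $[1/R',R]$. There is $H=H(R,K,q)\ge R$, with $\theta_qH\ge2^q$, such that the following hold for $J=[H,H+1]$.
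\begin{itemize}
\item[(a)] If $u_{t-1}\in[0,R]^q$, the law of $U_t$ restricted to $[0,R]$ is at most $C_R\varpi$.
\item[(b)] If $u_{t-1}\in[0,H+1]^q$, the law of $U_t$ is at least $c_R$ times Lebesgue measure on $J$. If in addition $U_{t-q}\in J$, it is also at least $c_R\varpi$.
\end{itemize}
In (a), only $z\ge1/R'$ and $y\le RR'$ contribute to the density. In (b), $\mu_t$ is bounded, which gives the mass at $0$. For the density it suffices, by (P4), that the interval $z\exp(\theta'u_{t-1}+\mathcal I)$ contain an integer. Its length is at least $cz\exp(\theta'u_{t-1})$, which exceeds $1$ in both cases when $H$ is large.

\emph{Step 2: the root.} We have $\|\Pi_k\|\ge|\det\Pi_k|^{1/q}$. Keeping all $U_t$ in $J$ and using (b) with $R=C_0$ gives $r(a)\ge c2^a$. For $a<1$, H\"older's inequality and (P3) give
\[
\E_u\|\Pi_k\|^a\le(\E_u\|\Pi_k\|)^a\,\PP_u(\Pi_k\ne0)^{1-a}\le C^{ka}(Ce^{-ck})^{1-a},
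\]
so $r(a)<1$ for $a\le c$. Since $\log r$ is finite and convex, there is $\kappa\in[c,C]$ with the stated sign pattern.

\emph{Step 3: irreducibility.} The use of irreducibility to reverse submultiplicativity follows \citet{feng09}. From now on $a$ ranges over a fixed compact subset of $(0,\infty)$. We claim that for every $q\times q$ matrix $N$ and every vector $v$,
\begin{equation}\label{eq:irr}
\sum_{l=q}^{3q-1}\int_{J^l}\|NA(y_l)\cdots A(y_1)v\|^a\,dy\ge c_R\|N\|^a\|v\|^a .
\end{equation}
By homogeneity and compactness in $(N,v,\theta,a)$, it suffices to show that the left side is positive when $N\neq0$ and $v\ne0$. If it vanishes, the polynomials $NA(y_l)\cdots A(y_1)v$ vanish for all real $y$. Set $y_1=\dots=y_q=1$ and $\bar v=A(1)^qv\ne0$. Set all the other $y$'s but one to zero and take the coefficient of the remaining one. This gives
\[
(N\mathsf S^ie_1)(\theta'\mathsf S^j\bar v)=0\qquad\text{for }0\le i,j<q.
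\]
As $\theta_q\ne0$, the rows $\theta'\mathsf S^j$ span $\R^q$, so $\theta'\mathsf S^j\bar v\neq0$ for some $j$. Hence $N=0$, which proves \eqref{eq:irr}.

\emph{Step 4: comparison of $\overline m_k$ and $\underline m_k$.} Let $\tau>0$ and
\[
\Phi_k=\int\E_z\|\Pi_kA(z_1)\cdots A(z_q)\|^a\,\varpi^{\otimes q}(dz).
\]
By (P1) we can choose $R=R(\tau)$ such that $\E_u[\|\Pi_{2q}\|^a;\max_{t\le2q}U_t>R]\le\tau$ for all $u$. On the complementary event, apply (a) at times $q+1,\dots,2q$. This yields
\[
\overline m_{k+2q}\le C_\tau\Phi_k+\tau\overline m_k.
\]
Conversely, start from any $u$ and any unit vector $v$. Make $q$ steps as in (P2), then $l\ge q$ steps in $J$, then $q$ steps minorized by $\varpi$ through (b). Summing over $l$ and using \eqref{eq:irr} with $N=\Pi_kA(z_1)\cdots A(z_q)$, we get
\[
c_\tau\Phi_k\le\sum_{l=q}^{3q-1}\E_u\|\Pi_{k+2q+l}v\|^a\le C\,\E_u\|\Pi_kv\|^a .
\]
Hence $\overline m_{k+2q}\le C_\tau\underline m_k+\tau\overline m_k$. Divide by $r(a)^k$. A first choice $\tau\le r(a)^{2q}/2$ shows that $\overline m_k\le Cr(a)^k$. Since $\overline m_{k+2q}\ge r(a)^{k+2q}$, a second and smaller choice then gives
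\begin{equation}\label{eq:two}
c\,r(a)^k\le\underline m_k\le\overline m_k\le C\,r(a)^k\qquad(k\ge0).
\end{equation}
In particular $r(a)$ is the limit in \eqref{eq:kappa}. \qed

\subsection{Perturbation of the recursion}

This subsection is deterministic. We fix a cycle and two real parameters $\phi$ and $\wt\phi=\phi+h$ with $\|\theta\|_1,\|\wt\theta\|_1\le B$.

The function $b_t$ is a polynomial with non-negative coefficients and no constant term, so $b_t(\lambda\rho)\le\lambda b_t(\rho)$ for $\lambda\le1$. Both $b_t$ and $\Gamma_t$ are non-decreasing in $t$ and depend only on the data before $t$, and $\Gamma_1=1$. From \eqref{eq:lin}, $|g_{t,m}|\le BG_{t,m}$. Consequently $\rho\|D_t\|_\infty\le Bb_t(\rho)$, and
\begin{equation}\label{eq:basic}
b_t(\rho)\le1\quad\Longrightarrow\quad b_t(\rho)\le\rho\Gamma_t\le1\ \text{ and }\ \sum_{m\le t}b_m(\rho)^2\le2 .
\end{equation}
We also have $G_{t+1,m}\le(1+BU_t)G_{t,m}$ and $\omega_{t+1}\le(1+U_t)\omega_t$. Thus $b_{t+1}(1/\Gamma_t)\le4(1+BU_t)$, and
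\begin{equation}\label{eq:onestep}
\Gamma_{t+1}\le4(1+BU_t)\Gamma_t .
\end{equation}

For $h=(h_\beta,h_\theta)$ define the seminorm
\[
[h]=\max\Big(\|h_\theta\|_\infty,\ \max_{m\le T}|h_\beta'x_m|/m\Big).
\]

\begin{lemma}\label{lem:det}
For all $v$ and $t\le T$, $|v'D_t|\le C[v]\Gamma_t$. There is $c_1\in(0,1)$ such that $[h]\Gamma_t\le c_1$ implies $\wt\Gamma_t\le4\Gamma_t$ and
\begin{gather*}
|\wt w_t-w_t|\le\tfrac12\wedge C[h]\Gamma_t,\qquad|\wt w_t-w_t-D_t'h|\le C[h]^2\Gamma_t^2,\\
|v'(\wt D_t-D_t)|\le C[v][h]\Gamma_t^2 .
\end{gather*}
\end{lemma}

\begin{proof}
We use Cauchy's method of majorants. Put $\rho=1/\Gamma_t$, $b_k=b_k(\rho)\le1$ for $k\le t$, $\tau=1/(16B)$ and $c_1=\tau/(8Bq)$. The map $\phi\mapsto w_t$ is entire. Let first $h$ be complex with $[h]\le4c_1\rho$.

Write $\Delta_k=\wt w_k-w_k$ and $\chi(z)=e^{-z}-1+z$. Since $\wt U_k=U_ke^{-\Delta_k}$, the sequence $1-e^{-\Delta_k}$ solves \eqref{eq:lin} with $f_k=h'\wt\xi_k-\chi(\Delta_k)$. Therefore
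\[
\Delta_k=\sum_{m\le k}g_{k,m}h'\wt\xi_m-\sum_{m<k}g_{k,m}\chi(\Delta_m).
\]
Suppose that $|\Delta_m|\le\tau b_m$ for $m<k$. Then $|\wt U_m|\le2U_m$ and $|\chi(\Delta_m)|\le\tau^2b_m^2$ for $m<k$, and $|h'\wt\xi_m|\le8c_1\rho m\omega_m$ for $m\le k$. So $|\Delta_k|\le B\max(8c_1,\tau^2)b_k\le\tau b_k$. By induction this holds for all $k\le t$.

In particular $|\Delta_t|\le1/2$ on the complex ball $[h]\le4c_1/\Gamma_t$. Cauchy's estimates for $(z,z')\mapsto w_t(\phi+zh+z'v)$ now give all the assertions except the one on $\wt\Gamma_t$.

For that one, let $h$ be real, fix $l$ and put $y_k=\wt g_{k,l}$, with $y_k=0$ for $k<l$. The sequence $e^{-\Delta_k}y_k$ solves \eqref{eq:lin} with
\[
f_m=\one_{\{m=l\}}+(e^{-\Delta_m}-1)y_m-\sum_{j}h_{\theta,j}\wt U_{m-j}y_{m-j}.
\]
For $m\ge l$, the last two terms are together at most $(2B\tau b_m+qc_1\rho)\wt G_{m,l}\le b_m\wt G_{m,l}/4$ in modulus, because $\rho\le b_m$. Since $\wt U_ky_k=U_ke^{-\Delta_k}y_k$, we obtain for $l\le k\le t$
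\[
\wt G_{k,l}\le G_{k,l}+\frac14\sum_{l\le m<k}G_{k,m}b_m\wt G_{m,l}.
\]
Insert this in the definition of $\wt b_k:=\wt b_k(\rho/4)$, exchange the sums and use $\wt\omega_m\le2\omega_m$:
\[
\wt b_k\le\frac\rho2\sum_{m\le k}G_{k,m}m\omega_m+\sum_{m<k}G_{k,m}\Big(\wt b_m^2+\frac14b_m(\wt b_m+\wt b_m^2)\Big).
\]
By induction $\wt b_k\le b_k/2$ for $k\le t$. Hence $\wt\Gamma_t\le4/\rho$.
\end{proof}

We shall use the following consequence. If $[h]\le\zeta\rho$ with $\zeta\ge1$, then
\begin{equation}\label{eq:comp}
1\wedge\rho\wt\Gamma_t\le C\zeta\,(1\wedge\rho\Gamma_t)\qquad\text{and}\qquad1\wedge\rho\Gamma_t\le C\zeta\,(1\wedge\rho\wt\Gamma_t).
\end{equation}
Indeed, either $\zeta\rho\Gamma_t\le c_1$ and the lemma applies, or $1\wedge\rho\Gamma_t\ge c_1/\zeta$. This gives the first inequality, and the second follows by symmetry.

\subsection{Proof of Proposition \ref{prop:tail}}

We begin with the linear recursion.

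\begin{lemma}\label{lem:prod}
Let $\|v\|=1$ and $x\ge1$. Under any admissible law,
\[
\PP\Big(\sup_{t\ge j}\|A_t\cdots A_{j+1}v\|>x\ \Big|\ \F_j\Big)\le Cx^{-\kappa}.
\]
Under $\PP$ itself, this probability is also at least $cx^{-\kappa}$.
\end{lemma}

\begin{proof}
By \eqref{eq:two}, $\E[\|A_t\cdots A_{j+1}v\|^\kappa\mid\F_j]\in[c,C]$ for all $t\ge j$. This remains true given $x_k$: split the product at $k$ and use (P1) and (P2) for that factor.

Shift time so that $j=0$, and let $\tau$ be the first $t$ with $\|\Pi_tv\|>x$. Conditioning at time $\tau$ gives $C\ge\E\|\Pi_tv\|^\kappa\ge cx^\kappa\PP(\tau\le t)$, which is the upper bound. In the same way,
\[
c\le\E\|\Pi_tv\|^\kappa\le C\,\E[\|\Pi_\tau v\|^\kappa;\tau\le t]+x^\kappa\PP(\Pi_t\ne0),
\]
so $\E[\|\Pi_\tau v\|^\kappa;\tau<\infty]\ge c$ by (P3). By the upper bound and (P3), the expected number of $t$ with $\|\Pi_tv\|>2^i$ is at most $C2^{-i\kappa}$. With (P1) this gives
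\[
\E[\|\Pi_\tau v\|^{2\kappa};\tau<\infty]\le C\,\E\sum_{t<\tau}\|\Pi_tv\|^{2\kappa}\le C+C\sum_{1\le2^i\le x}2^{i\kappa}\le Cx^\kappa .
\]
The Cauchy--Schwarz inequality now yields $\PP(\tau<\infty)\ge cx^{-\kappa}$.
\end{proof}

\emph{Proof of \eqref{eq:tailup}.} We prove it under any admissible law. Put $G_m^*=\sup_tG_{t,m}$. By \eqref{eq:V}, $U_tg_{t,m}=U_me_1'A_t\cdots A_{m+1}e_1$. Lemma \ref{lem:prod} and (P1) thus give
\begin{equation}\label{eq:G}
\PP(G_m^*\ge x\mid\F_{m-1},x_m)\le Cx^{-\kappa}\qquad(x>0).
\end{equation}
If a sum of non-negative terms is at least $x$, then its $i$th term is at least $x/(i(i+1))$ for some $i\ge1$. Apply this with \eqref{eq:G}, (P1) and (P3). For $\mathcal A=\sum_{m\le T}G_m^*m\omega_m$ we get
\begin{equation}\label{eq:A}
\PP(\mathcal A\ge x)\le Cx^{-\kappa}\sum_mm^{3\kappa}\,\E[\omega_m^\kappa;T\ge m]\le Cx^{-\kappa}.
\end{equation}
Likewise, for a random time $\sigma$ such that $\{\sigma=m\}\in\F_{m-1}$ for all $m$,
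\begin{equation}\label{eq:sig}
\PP\Big(\sigma\le T,\ \sum_{m=\sigma}^TG_m^*\ge x\Big)\le Cx^{-\kappa}\,\PP(\sigma\le T).
\end{equation}

It suffices to treat $L=2^\ell$. Let $\rho=2^{-\ell}$, let $\sigma_i$ be the first $t$ with $b_t(\rho)\ge2^i\rho$, and put $Q_i=2^{i\kappa}\PP(\sigma_i\le T)$. Note that $\sigma_0=1$. For $j\le\ell$, on $\{\sigma_j\le T\}$, Definition \eqref{eq:b} gives
\[
2^j\rho\le\rho\mathcal A+\sum_{0\le i<j}4^{i+1}\rho^2\sum_{m=\sigma_i}^TG_m^* .
\]
Since $\sum_{i<j}(2^i\rho)^{1/2}<3$, either $\mathcal A\ge2^{j-1}$, or
\[
\sum_{m=\sigma_i}^TG_m^*\ge\frac{2^{j-i}}{24\,(2^i\rho)^{1/2}}\qquad\text{for some }i<j.
\]
By \eqref{eq:A} and \eqref{eq:sig}, $Q_j\le C+C\sum_{i<j}2^{-(\ell-i)\kappa/2}Q_i$. The coefficients have a bounded sum, so the discrete Gronwall lemma gives $Q_\ell\le C$. As $\{\Gamma_T\ge2^\ell\}=\{\sigma_\ell\le T\}$, this is \eqref{eq:tailup}.

\emph{Proof of \eqref{eq:taillow}.} The sequence $y_t=v'D_t$ solves \eqref{eq:lin} with $f_t=v'\xi_t$. We first make $V_t$ large while $u_t$ stays bounded. By (A1),
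\[
\sum_{j=1}^q\E(v_{\theta,j}-\theta_jv_\beta'x_1)^2=\|v_\theta\|^2+\|\theta\|^2\,\E(v_\beta'x_1)^2\ge c .
\]
By the Paley--Zygmund inequality there is $j\le q$ such that $|v_{\theta,j}-\theta_jv_\beta'x_1|\ge c$ with probability at least $c$. For a large integer $R$, let $\mathcal B$ be the event that this inequality holds and that
\begin{gather*}
Y_1=R,\qquad Y_2=\dots=Y_j=0,\qquad|v_\beta'x_{j+1}|\le C,\\
U_{j+1}\in[c_0,C_0],\qquad Y_{j+2}=\dots=Y_{j+q}=0 .
\end{gather*}
Then $\PP(\mathcal B)\ge c_R$. On $\mathcal B$ we have $y_{j+1}=v_\beta'x_{j+1}+U_1(v_{\theta,j}-\theta_jv_\beta'x_1)$. At time $t_0=j+q<T$ we therefore have $\|V_{t_0}\|\ge cR$ and $\|u_{t_0}\|\le C_0$.

Condition on $\F_{t_0}$, on $\mathcal B$, and let $L\ge R$. The constants below do not depend on $R$. For $t>t_0$ write
\[
y_t=y_t^0+\sum_{t_0<m\le t}g_{t,m}v'\xi_m,
\]
where $y^0$ solves the homogeneous recursion started from $V_{t_0}$. As in \eqref{eq:A}, the last sum exceeds $L$ in modulus for some $t\le T$ with probability at most $CL^{-\kappa}$.

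Let $C_1$ be a large constant. By Lemma \ref{lem:prod}, $\|A_t\cdots A_{t_0+1}V_{t_0}\|$ exceeds $C_1L$ at some time with probability at least $c(R/L)^\kappa$. That time precedes $T$, because this vector vanishes from time $T$ on. With probability at least $c$, the next $2q$ steps are as in (P2). Then $W_t\le C$ at each of the last $q$ of these steps, and $|y_t^0|\ge2L$ at one of them.

The probability in \eqref{eq:taillow} is thus at least $\PP(\mathcal B)(cR^\kappa-C)L^{-\kappa}$. Fix $R$ so that $cR^\kappa-C\ge1$. The range $1\le L\le R$ follows by monotonicity. \qed

\subsection{Two consequences of Proposition \ref{prop:tail}}

For a non-random $v$ with $\|v\|\le1$, put $\zeta_v=\max(1,[v])$. Put also
\[
\Omega(\rho)=\sum_{t\le T}(1\wedge\rho\Gamma_t)^2 .
\]

\begin{lemma}\label{lem:mom}
For $0<\rho\le1$, $L\geq1$ and integers $l,m\ge1$,
\begin{gather*}
\E\big[\zeta_v^l\,\Omega(\rho)^m\big]\le C_{l,m}I(\rho),\qquad
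\E\Big[\zeta_v^l\sum_{t\le T}(1+\mu_t)(1\wedge\rho\Gamma_t)^2\Big]\le C_lI(\rho),\\
\PP(\zeta_v\Gamma_T\ge L)\le CL^{-\kappa}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\Upsilon\ge0$ have expectation at most $a$ under all admissible laws. For $l\ge2$, (A1) gives
\begin{equation}\label{eq:zeta}
\E[\zeta_v^l\Upsilon]\le\E\Upsilon+\sum_{k\ge1}k^{-l}\,\E\big[|v_\beta'x_k|^l\,\E(\Upsilon\mid x_k)\big]\le C_la .
\end{equation}
So it suffices to prove the first two bounds without $\zeta_v$, under any admissible law.

Let $n_i$ be the number of $t\le T$ with $\Gamma_t\ge2^i$. By \eqref{eq:tailup} and (P3), $\E n_i^m\le C_m2^{-i\kappa}$. We have $\Omega(\rho)\le4\sum(2^i\rho)^2n_i$, the sum being over $1\le2^i\le1/\rho$. Jensen's inequality gives
\[
\E\,\Omega(\rho)^m\le C_m\sum(2^i\rho)^22^{-i\kappa}\le C_mI(\rho).
\]
For $t>q$, \eqref{eq:onestep} gives
\[
(1+\mu_t)(1\wedge\rho\Gamma_t)^2\one_{\{t\le T\}}\le Ce^{C(U_{t-1}+\dots+U_{t-q})}\,(1\wedge\rho\Gamma_{t-q})^2\one_{\{t-q\le T\}}.
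\]
The last two factors are $\F_{t-q-1}$-measurable, so by (P1) these terms contribute at most $C\E\,\Omega(\rho)$. In the same way the terms $t\le q$ contribute at most $C\rho^2\le CI(\rho)$.

Finally, \eqref{eq:zeta} gives $\PP(\zeta_v\ge2^i,\ \Gamma_T\ge2^{-i-1}L)\le C_l2^{-i(l-\kappa)}L^{-\kappa}$. Take $l\ge\kappa+2$ and sum over $i\ge0$.
\end{proof}

\begin{lemma}\label{lem:curv}
Let $\rho\le c$, $\|\wt\phi-\phi\|\le\rho$ and $|\wt\alpha-\alpha|\le1$. For every unit vector $v$,
\[
\E\Big[1\wedge\sum_{t\ \mathrm{kept}}\big(\rho F'(\wt W_t)\,v'\wt D_t\big)^2\Big]\ge cI(\rho).
\]
Moreover $0\le\Psi\le2$ and $cI(\rho)\le\E\Psi\le CI(\rho)$.
\end{lemma}

\begin{proof}
Let $h=\wt\phi-\phi$ and $\zeta=\max(\zeta_v,\zeta_{h/\rho})$. By Lemma \ref{lem:mom}, if $C_2$ is large, the event in \eqref{eq:taillow} still has probability at least $cL^{-\kappa}$ after intersection with $\{\zeta\Gamma_T\le C_2L\}$.

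Let $1\le L\le c_2/\rho$ with $c_2$ small. On this intersection $[h]\Gamma_T\le C_2c_2\le c_1$. Lemma \ref{lem:det} gives $\wt\Gamma_T\le4C_2L\le1/\rho$, so all times are kept. At the time $t$ provided by \eqref{eq:taillow}, it also gives $|\wt W_t|\le C$ and $|v'(\wt D_t-D_t)|\le C\rho(C_2L)^2\le L/2$. The sum in the statement is therefore at least $c(\rho L)^2$ with probability at least $cL^{-\kappa}$. Integrating over $L$, the expectation is at least $c\,\E(c_2\wedge\rho X)^2\ge cI(\rho)$.

Taking for $v$ a coordinate vector and using $\rho\|\wt D_t\|_\infty\le B\wt b_t(\rho)$, we get $\E\Psi\ge cI(\rho)$. By \eqref{eq:basic} and \eqref{eq:comp}, $\Psi\le2\wedge C\zeta^2\Omega(\rho)$, and Lemma \ref{lem:mom} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}

Write $\eta=1/\Lambda$, $I=I(\rho)$, $h=\phi-\wt\phi$ and $\zeta=\zeta_{h/(\eta\rho)}$. The constants below do not depend on $\Lambda$. For kept times put
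\begin{gather*}
z_t=F'(\wt W_t)\big(\sqrt I,\ \rho\wt D_t'\big)',\qquad\epsilon_t=\one_{\{Y_t=0\}}-F(W_t),\\
R_t=F(W_t)-F(\wt W_t)-F'(\wt W_t)(\alpha-\wt\alpha+\wt D_t'h).
\end{gather*}
In the variable $\nu=((a-\alpha)/\sqrt I,\ (f-\phi)/\rho)$, the sum of squares in \eqref{eq:lasso} is $\|\epsilon+R-Z\nu\|^2$, where $Z$ has rows $z_t'$.

\emph{Size of the batch.} By Lemma \ref{lem:curv} and Bernstein's inequality, the number of cycles read lies between $N_-=\lfloor cM/I\rfloor$ and $N_+=\lceil CM/I\rceil$ with probability at least $1-2e^{-cM}$.

\emph{Remainder.} At a kept time, $a_t:=\rho\wt\Gamma_t\le1$ and $[h]\wt\Gamma_t\le\eta\zeta a_t$. We apply Lemma \ref{lem:det} at $\wt\phi$ and use that $F$, $F'$ and $F''$ are bounded. If $\eta\zeta a_t\le c_1$, then $|R_t|\le C\eta^2(I+\zeta^2a_t^2)$. Otherwise $|R_t|\le2+C\eta\zeta a_t\le C(\eta\zeta a_t)^2$. By \eqref{eq:comp}, in each cycle,
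\[
\sum_{t\text{ kept}}R_t^2\le C\eta^4\,\Xi,\qquad\sum_{t\text{ kept}}\|z_t\|_\infty^2\le C\,\Xi,\qquad\text{where }\ \Xi=IT+\zeta^6\Omega(\rho).
\]
By Lemma \ref{lem:mom} and (P3), $\E\,\Xi^m\le CI$ for $1\le m\le4$. The sum of $N_+$ independent copies of $\Xi$ thus has mean at most $CM$ and fourth central moment at most $CM^2$. With probability at least $1-C/M^2$, the batch therefore contains at most $CM/I$ observations and
\begin{equation}\label{eq:rem}
\|R\|^2\le C\eta^4M,\qquad\sum\|z_t\|_\infty^2\le CM .
\end{equation}

\emph{Noise.} The $\epsilon_t$ are martingale differences bounded by $1$. Both $z_t$ and the decision to use time $t$ are determined before $Y_t$ is drawn. Hence $\exp(\lambda\sum z_{t,j}\epsilon_t-\frac{\lambda^2}2\sum z_{t,j}^2)$ is a supermartingale for all $\lambda$ and $j$. A union bound shows that, on \eqref{eq:rem} and outside an event of probability $1/p$,
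\begin{equation}\label{eq:noise}
\|Z'\epsilon\|_\infty\le\lambda_0:=\Lambda\sqrt{M\log p}.
\end{equation}

\emph{Curvature.} We truncate the quadratic form, as in the small-ball method of \citet{men15}. For one cycle let $\psi(\nu)=1\wedge\sum_{t\text{ kept}}(z_t'\nu)^2$. We claim that for every unit vector $\nu=(\nu_0,v)$,
\begin{equation}\label{eq:psi}
cI\le\E\psi(\nu)\le CI .
\end{equation}
The upper bound follows from $\psi(\nu)\le2IT+C\zeta_v^2\zeta^2\Omega(\rho)$ and Lemma \ref{lem:mom}. For the lower bound, time $1$ is always kept and $z_1'\nu=F'(\wt W_1)(\nu_0\sqrt I+\rho v_\beta'x_1)$. Also $|\wt W_1|\le K+2$ outside an event of probability $C\rho^2$. As $x_1$ is centered, the Paley--Zygmund inequality gives $\E\psi(\nu)\ge c\nu_0^2I$. On the other hand $\psi(0,v)\le2\psi(\nu)+2\psi(\nu_0,0)$, so Lemma \ref{lem:curv} gives $\E\psi(\nu)\ge(c\|v\|^2-C\nu_0^2)I$. These two bounds imply \eqref{eq:psi}.

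Let $\psi_i$ refer to the $i$th cycle, and let
\[
\mathcal Z=\sup\Big\{\sum_{i\le N_-}\big(\E\psi(\nu)-\psi_i(\nu)\big):\ \|\nu\|=1,\ \|\nu\|_1\le\Lambda\sqrt s\Big\}.
\]
The contraction inequality of \citet{mau16} states that, for $L$-Lipschitz functions $H_i$ on Euclidean spaces and independent random signs $\sigma_i$, $\sigma_{it}$,
\[
\E\sup_\nu\sum_i\sigma_iH_i(y_i(\nu))\le\sqrt2\,L\;\E\sup_\nu\sum_{i,t}\sigma_{it}\,y_{it}(\nu).
\]
We symmetrize and apply it, given the data, to the $2$-Lipschitz function $1\wedge\|y\|^2$. This gives
\[
\E\mathcal Z\le C\Lambda\sqrt s\ \E\Big\|\sum_{i,t}\sigma_{it}z_{it}\Big\|_\infty\le C\Lambda\sqrt{sN_-I\log p}\le C\eta^2M .
\]
For summands bounded by $1$ whose variances add up to at most $V$, Bousquet's inequality \citep[Theorem 12.5]{blm13} reads
\[
\PP(\mathcal Z\ge\E\mathcal Z+x)\le\exp\big(-x^2/(2V+4\E\mathcal Z+2x/3)\big).
\]
Here $V\le CM$ by \eqref{eq:psi}. For large $\Lambda$ we conclude that, with probability at least $1-Ce^{-cM}$,
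\begin{equation}\label{eq:RE}
\|Z\nu\|^2\ge cM\|\nu\|^2\qquad\text{whenever }\|\nu\|_1\le\Lambda\sqrt s\,\|\nu\| .
\end{equation}

\emph{Conclusion.} We finish with the usual Lasso argument \citep{brt09}. Assume \eqref{eq:rem}, \eqref{eq:noise} and \eqref{eq:RE}, and let $\nu$ correspond to a minimizer of \eqref{eq:lasso}. Let $\mathcal J$ consist of $\mathcal S$ and the coordinates of $\alpha$ and $\theta$, so $|\mathcal J|\le Cs$. Comparison with $\nu=0$ gives
\[
\tfrac12\|Z\nu\|^2+2\lambda_0\|\nu_{\mathcal J^c}\|_1\le2\|R\|^2+6\lambda_0\|\nu_{\mathcal J}\|_1 .
\]
Note that $\lambda_0\sqrt s=\eta^2M$. Suppose that $\|\nu\|>\eta/2$. Then
\[
\|\nu\|_1\le4\|\nu_{\mathcal J}\|_1+C\eta^2\sqrt s\le C\sqrt s\,\|\nu\|,
\]
so \eqref{eq:RE} applies and $c\|\nu\|^2\le C\eta^4+C\eta^2\|\nu\|$. This forces $\|\nu\|\le C\eta^2$, a contradiction for large $\Lambda$. Hence $\|\nu\|\le\eta/2$. Since $I(\rho)\le4I(\rho/2)$, this gives \eqref{eq:inv} at scale $\rho/2$. As $M\ge\log p$, the exceptional events have total probability at most $C/(\log p)^2$. \qed

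\subsection{Proof of Theorem \ref{th:upper}}

We extend the sample to an infinite sequence of cycles and check afterwards which steps fit in the first $n$ observations.

\emph{Initialization.} The first observations of the cycles form an i.i.d. Poisson regression sample with parameter $(\alpha,\beta)$, and $|\alpha|+\|\beta\|_1\le K$. With probability at least $1-C/p$, the average log-likelihood is within $C\sqrt{\log p/N_0}$ of its mean, uniformly on the constraint set. This follows from Bernstein's inequality for its linear part, and from the contraction and bounded difference inequalities for its exponential part. By (A1), the mean at any point of the constraint set is below its maximum by at least $c$ times the squared distance to $(\alpha,\beta)$. Hence
\[
|\alpha^{(0)}-\alpha|+\|\beta^{(0)}-\beta\|\le C\Lambda^{-9/4}.
\]
Given this, Hoeffding's inequality shows that, with probability at least $1-C/p$, we have $|f_j(\theta_j)|\le C\Lambda^{-9/4}$ and $f_j'\ge c$ on $[0,Ke^K]$ for all $j$. So $\|\theta^{(0)}-\theta\|\le C\Lambda^{-9/4}$. For large $\Lambda$ the total error is below $\Lambda^{-2}$. Since $I(\rho)\ge\rho^2$, \eqref{eq:inv} holds at $\rho_0=1/\Lambda$.

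We now fix such a $\Lambda$, large enough also for Proposition \ref{prop:step}, and absorb it in the constants. By (P3) and Chebyshev's inequality, the initialization ends before time $CN_0\le n/2$ with probability at least $1-C/\log p$.

\emph{Refinement.} By \eqref{eq:scale} there is $k_*\le C\log n$ such that $cM/I(\rho_{k_*})>n$. Each step starts at a stopping time of the sequence of cycles, so Proposition \ref{prop:step} applies conditionally on the earlier steps. With probability at least $1-C/\log p$, its conclusion holds for all $k\le k_*$.

On this event, let $k\le k_*$ be the first step which is not completed by time $n$. By \eqref{eq:scale},
\[
\frac n2\le\sum_{j\le k}\frac{CM}{I(\rho_j)}\le\frac{CM}{I(\rho_k)} .
\]
Thus $I(\rho_k)\le Cs\log p/n=CI(\eps_n)$, and $\rho_k\le C\eps_n$ by \eqref{eq:scale} again. The output satisfies \eqref{eq:inv} at scale $\rho_k$, which gives the error bounds. Finally, each $j\in\wh{\mathcal S}\triangle\mathcal S$ has $|\wh\beta_j-\beta_j|\ge\beta_{\min}/2$, which gives the last assertion. \qed

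\subsection{Proof of Proposition \ref{prop:KL}}

The law $Q$ follows the model at $\wt\delta$ while the gain is small, and moves weight to a heavy-tailed distribution as the gain approaches $1/\eps$. Under $Q$, the covariates have their true law and $Y_t$ is drawn from
\[
(1-\pi_t)\,\mathcal P(\wt\mu_t)+\pi_t\,Q_0,\qquad\pi_t=\tfrac12(1\wedge\eps\wt\Gamma_t)^2,\qquad Q_0(y)=\frac1{(y+1)(y+2)} .
\]
By the chain rule, $\mathrm{KL}(P_\delta\|Q)=\E\sum_{t\le T}k_t$, where $k_t$ is the divergence of $\mathcal P(\mu_t)$ from this mixture. Keeping one component of the mixture at a time gives
\[
k_t\le2\pi_t+\mu_t(e^{\Delta_t}-1-\Delta_t)\qquad\text{and}\qquad k_t\le\log(1/\pi_t)+2\log(2+\mu_t),
\]
where $\Delta_t=\wt w_t-w_t$.

Let $\zeta=\zeta_{(\wt\phi-\phi)/\eps}$. If $\zeta\eps\Gamma_t\le c_1$, we use the first bound and Lemma \ref{lem:det}. Otherwise $1\wedge\eps\Gamma_t\ge c_1/\zeta$, so $\pi_t\ge c\zeta^{-4}$ by \eqref{eq:comp}, and the second bound gives $k_t\le C\zeta(1+\mu_t)$. In both cases
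\[
k_t\le C\zeta^3(1+\mu_t)(1\wedge\eps\Gamma_t)^2 .
\]
Lemma \ref{lem:mom} concludes the proof. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Write $\eps=\eps_n^\circ$ and take $c_*\le1$. For $\delta\in\mathcal D$ we have $\|\beta-\beta^\circ\|=c_*\eps$ and $\|\beta-\beta^\circ\|_1\le1$, so (A2) holds with $2K$. Let $I$ and $I^\circ$ be the functions attached to $\delta$ and $\delta^\circ$.

\emph{Proof of} (i). Apply Proposition \ref{prop:KL}, with $\wt\delta=\delta^\circ$, to both $\delta$ and $\delta^\circ$. The Hellinger distance $d_H$ between $P_\delta$ and $P_{\delta^\circ}$ then satisfies $d_H^2\le C(I(\eps)+I^\circ(\eps))$.

Let $\Psi$ be computed at $\delta^\circ$ and at scale $\rho=R\eps$, where $R$ is a large constant. This scale is small, because $\eps^2\le s\log p/n\le c$. By Lemma \ref{lem:curv}, $\E_\delta\Psi\asymp I(\rho)$ and $\E_{\delta^\circ}\Psi\asymp I^\circ(\rho)$. Since $0\le\Psi\le2$, the square roots of these expectations differ by at most $Cd_H$. By \eqref{eq:scale},
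\[
\max\big(I(\rho),I^\circ(\rho)\big)\le C\min\big(I(\rho),I^\circ(\rho)\big)+CR^{-c}\max\big(I(\rho),I^\circ(\rho)\big).
\]
For large $R$ this gives $I(\rho)\asymp I^\circ(\rho)$. By \eqref{eq:scale} and \eqref{eq:eps}, $I(\eps)\asymp s\log p/n$, and so $\eps_n\asymp\eps$. The constants do not depend on $c_*$.

\emph{Proof of} (ii). The sample is a function of the initial segment and the first $n$ cycles, which are independent. Compare the initial segment with the law under which the counts are drawn from $Q_0$. By (P1) and (P3), the divergence is at most $C$. Compare each cycle with the law $Q$ attached to $\delta^\circ$ and $c_*\eps$. For any prior on $\mathcal D$, the mutual information between $\delta$ and the sample is then at most
\[
C+Cn\max_{\delta\in\mathcal D}I(c_*\eps)\le C+Cc_*^{\,c}\,s\log p .
\]

At least $p/2$ coordinates of $\beta^\circ$ are zero. A uniform $k$-subset of them shares more than $k/2$ elements with a given $k$-subset with probability at most $2^k(2k/p)^{k/2}\le p^{-k/8}$. A greedy choice thus gives at least $p^{k/8}\ge p^{s/24}$ elements of $\mathcal D$ whose supports differ pairwise in at least $k$ places. Their vectors $\beta$ are at mutual distance at least $c_*\eps$.

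For small $c_*$ and $p\ge C$, Fano's inequality shows that every test among these elements has average error probability at least $1/2$. An estimate with $\|\wh\beta-\beta\|<c_*\eps/2$, or with $|\wh{\mathcal S}\triangle\mathcal S|<k/2$, identifies the true element. This proves (ii). \qed

\subsection{Proof of Proposition \ref{prop:ex}}

(i) Since $\E[E_t\mid\F_{t-1}]=0$, we have $\E\Pi_k=(\mathsf S-e_1\gamma')^k$. The eigenvalues of $\mathsf S-e_1\gamma'$ are the reciprocals of the zeros of the polynomial. Hence $r(1)\ge1$.

(ii) As $\mathsf S^q=0$, expanding the product gives $r(2)^q\le\sup_u\E_u\|\Pi_q\|^2=O(\|\gamma\|^2)$ as $\gamma\to0$.

(iii) For $q=1$, $|\Pi_k|=\prod_{t\le k}\gamma_1(1+E_t)$, so $r(1)=\gamma_1$. The conditional second moment of $1+E_t$ is $1+1/\mu_t\le1+e^{\gamma_1-\beta_0+\|\beta\|_1}$, so the stated condition gives $r(2)<1$.

(iv) Here the constants depend only on $\beta$, $\gamma_1$ and $a$. Let $\beta_0\to-\infty$ and suppose that $1+E_{t-1}\in[1/2,2]$. With probability at least $ce^{\beta_0}$ we have $Y_t=1$, and then $1+E_t\ge ce^{-\beta_0}$. In that case $\mu_{t+1}\to\infty$, so $1+E_{t+1}\in[1/2,2]$ with probability at least $1/2$. Iterating gives $r(a)^2\ge ce^{(1-a)\beta_0}$, which tends to infinity for every $a>1$.

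If $\gamma_1>1$ and $\beta_0\to+\infty$, the conditional probability that $1+E_t\ge\gamma_1^{-1/2}$ tends to $1$, uniformly in the past. Hence $\liminf r(a)\ge\gamma_1^{a/2}>1$ for every $a>0$. \qed

\begin{thebibliography}{99}

\bibitem[Bickel et al.(2009)]{brt09} Bickel, P. J., Y. Ritov and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

\bibitem[Blasques et al.(2018)]{bgkw18} Blasques, F., P. Gorgi, S. J. Koopman and O. Wintenberger (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. \emph{Electron. J. Stat.} 12, 1019--1052.

\bibitem[Boucheron et al.(2013)]{blm13} Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Davis and Dunsmuir(1996)]{dd96} Davis, R. A. and W. T. M. Dunsmuir (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. \emph{Econometric Theory} 12, 1--29.

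\bibitem[Davis et al.(2003)]{dds03} Davis, R. A., W. T. M. Dunsmuir and S. B. Streett (2003). Observation-driven models for Poisson counts. \emph{Biometrika} 90, 777--790.

\bibitem[Davis et al.(2005)]{dds05} Davis, R. A., W. T. M. Dunsmuir and S. B. Streett (2005). Maximum likelihood estimation for an observation driven model for Poisson counts. \emph{Methodol. Comput. Appl. Probab.} 7, 149--159.

\bibitem[Davis et al.(1992)]{dkl92} Davis, R. A., K. Knight and J. Liu (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.

\bibitem[Douc et al.(2013)]{ddm13} Douc, R., P. Doukhan and E. Moulines (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. \emph{Stochastic Process. Appl.} 123, 2620--2647.

\bibitem[Feng(2009)]{feng09} Feng, D.-J. (2009). Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. \emph{Israel J. Math.} 170, 355--394.

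\bibitem[Friedman et al.(2010)]{fht10} Friedman, J., T. Hastie and R. Tibshirani (2010). Regularization paths for generalized linear models via coordinate descent. \emph{J. Stat. Softw.} 33(1), 1--22.

\bibitem[Goldie(1991)]{gol91} Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 126--166.

\bibitem[Gomtsyan et al.(2020)]{glos20} Gomtsyan, M., C. L\'evy-Leduc, S. Ouadah and L. Sansonnet (2020). Variable selection in sparse GLARMA models. arXiv:2007.08623.

\bibitem[Gomtsyan et al.(2023)]{glos23} Gomtsyan, M., C. L\'evy-Leduc, S. Ouadah and L. Sansonnet (2023). Sign-consistent estimation in a sparse Poisson model. arXiv:2303.14020.

\bibitem[Hall et al.(2016)]{hrw16} Hall, E. C., G. Raskutti and R. Willett (2016). Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693.

\bibitem[Ibragimov and Has'minskii(1981)]{ih81} Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

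\bibitem[Kesten(1973)]{kes73} Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.

\bibitem[L\'evy-Leduc et al.(2019)]{los19} L\'evy-Leduc, C., S. Ouadah and L. Sansonnet (2019). Variable selection in sparse high-dimensional GLARMA models. arXiv:1907.07085.

\bibitem[Mark et al.(2018)]{mrw18} Mark, B., G. Raskutti and R. Willett (2018). Network estimation from point process data. arXiv:1802.04838.

\bibitem[Maurer(2016)]{mau16} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}. Springer. arXiv:1605.00251.

\bibitem[Mendelson(2015)]{men15} Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62(3), Article 21.

\bibitem[Raskutti et al.(2011)]{rwy11} Raskutti, G., M. J. Wainwright and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.

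\bibitem[Sarantsev(2026)]{sar26} Sarantsev, A. (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

\bibitem[Sim et al.(2021)]{sdr21} Sim, T., R. Douc and F. Roueff (2021). General-order observation-driven models: ergodicity and consistency of the maximum likelihood estimator. arXiv:2106.05201.

\end{thebibliography}

\end{document}
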